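# How Much Privacy Noise Can Top-k Remove? Lower Bounds for DP-MicroAdam

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-MicroAdam keeps only the $k$ largest of the $d$ coordinates of each error-corrected noisy gradient, with the aim of suppressing privacy noise. We ask how much this can achieve on smooth losses when clipping is inactive and each of $T$ gradients carries Gaussian noise of variance $\sigma^2$ per coordinate. We take a case that favors the method: the top $k$ coordinates always carry half of the squared gradient norm. In a high-dimensional regime with $k\le d/8$ and enough steps, we show that the worst-case squared gradient norm of DP-MicroAdam, with an unquantized buffer and any constant step-size, is at least of order $\sigma\sqrt{k/T}+d\sigma^2/T$. The first term is unavoidable for every optimizer that post-processes the noisy gradients. We then prove that DP-SGD, which selects nothing, attains the same rate up to a logarithm in the second term. Selection without error feedback removes the second term, at a logarithmic cost in the first.

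## 1 Introduction

Private training usually protects its examples by adding Gaussian noise to every coordinate of every gradient, as in DP-SGD [1]. The total variance of this noise grows with the number of parameters, while the useful part of a gradient often lies in a few coordinates. It is therefore tempting to select those coordinates and discard the rest.

Hudişteanu, Kalinin and Cyffers [10] take this route with DP-MicroAdam, a private version of MicroAdam [16]. They argue that top-$k$ selection favors coordinates with a high signal-to-noise ratio, and that noise tends to cancel in the error buffer. Their $\mathcal O(1/\sqrt T)$ guarantee does not reflect these effects: its leading term grows polynomially with $d$ and worsens as $k$ decreases. One could hope for a sharper theorem in which concentrated gradients replace $d$ by $k$ and give an advantage over DP-SGD.

In this work, we determine how far such an improvement can go, for smooth losses and inactive clipping. Write $\kappa=k\ln(ed/k)$. Our contributions are the following.

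(i) We construct a convex loss whose gradient is always concentrated on the same $k$ coordinates, and on which DP-MicroAdam still pays $d\sigma^2/T$, capped at a constant level. This holds for large $d$, $k\le d/8$ and $T\ge4(d/k)^2$, with the ring buffer and Adam normalization included and the error buffer unquantized.

(ii) In high dimension, no post-processing optimizer can guarantee a squared norm below order $\sigma\sqrt{\kappa/T}$ for the top-$k$ part of the gradient. For concentrated gradients and large $k$, the barrier is $\sigma\sqrt{k/T}$.

(iii) DP-SGD attains both rates up to dimension-dependent $\widetilde{\mathcal O}(1/T)$ terms. The first of these guarantees needs no sparsity assumption. Thus the leading-order gain expected from selection is already available without it.

## 2 Background

### 2.1 Sparsity in Private Optimization

**Explicit selection.** Private greedy coordinate descent [14] obtains logarithmic dependence on $d$ by selecting coordinates. Ghazi et al. [9] assume sparse individual gradients and project their noisy mean. Zhang and Xie [20] analyze masked updates through the fraction of gradient energy that the mask retains.

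**Implicit adaptation.** DP-SGD is known to avoid the ambient dimension for convex losses with small Hessian trace [13], or with gradients that decay quickly outside fixed low-dimensional subspaces [12]. Our assumption allows the large coordinates to move and half of the energy to be dense. It places no bound on the trace beyond smoothness.

### 2.2 Lower Bounds for Stationarity

Arjevani et al. [2] show that the $1/\sqrt T$ rate is optimal for adversarial noise of a given variance. Their noise is not Gaussian, so their result does not settle the privacy term. Menart and Nikolov [15] give lower bounds for private oracles on non-smooth convex losses, by charging for the information needed to learn each hidden vector. Theorem 3 below combines that idea with a chain of random directions, as in Carmon et al. [6].

### 2.3 DP-SGD as a Langevin Algorithm

Balasubramanian et al. [4] bound the average relative Fisher information of Langevin Monte Carlo, using the interpolation of [19]. Chewi et al. [7] convert Fisher information into a bound on the full gradient, at a cost proportional to $d$.

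We replace this conversion by Stein's unbiased risk estimate [17] of a denoiser that appears only in the proof. The two denoisers we use are exponential weights [11] and soft thresholding [8]. The virtual iterates extend those of [18].

## 3 The Post-Processing Model

Let $T_k$ keep the $k$ entries of largest magnitude, and define the norm $\|x\|_{(k)}=\|T_kx\|$. We call $f$ **$k$-concentrated** if $\|\nabla f(\theta)\|_{(k)}^2\ge\frac12\|\nabla f(\theta)\|^2$ for all $\theta$.

**Assumption 1.**

1. (Loss) The function $f:\mathbb R^d\to\mathbb R$ is $L$-smooth, $\theta_1=0$, and $f(0)-\inf f\le\Delta$.
2. (Stochastic gradient) Given the past, $g_t$ has mean $\nabla f(\theta_t)$ and variance at most $\sigma_g^2$. Also $\|g_t\|\le G$.
3. (Privatization) The optimizer receives $y_t=g_t+\sigma Z_t$, where $\sigma>0$ and $Z_t\sim\mathcal N(0,I_d)$ is independent of $g_t$ and the past.

Our lower bounds use *exact gradients*, $g_t=\nabla f(\theta_t)$. These arise from a dataset of identical examples, a fixed batch size, and a clipping threshold of at least $G$.

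A **post-processing optimizer** chooses its queries and its output $\hat\theta$ as arbitrary randomized functions of the $y_t$ received so far. This includes DP-SGD, DP-Adam and every version of DP-MicroAdam.

Error feedback with a compressor $\mathcal T$ starts from $e_1=0$ and computes
$$a_t=e_t+y_t,\qquad \tilde g_t=\mathcal T(a_t),\qquad e_{t+1}=a_t-\tilde g_t .$$

**Unquantized DP-MicroAdam** takes $\mathcal T=T_k$ and a window length $m$. With coordinate-wise operations and $\tilde g_s=0$ for $s\le0$, it sets
$$\hat m_t=\frac{1-\beta_1}{1-\beta_1^t}\sum_{s=t-m+1}^t\beta_1^{t-s}\tilde g_s,\qquad \hat v_t=\frac{1-\beta_2}{1-\beta_2^t}\sum_{s=t-m+1}^t\beta_2^{t-s}\tilde g_s^2,\qquad \theta_{t+1}=\theta_t-\frac{\eta\,\hat m_t}{\epsilon_s+\sqrt{\hat v_t}} .$$

**EF-SGD** sets $\theta_{t+1}=\theta_t-\eta\tilde g_t$, for any compressor with $\|\mathcal T(x)-x\|\le q\|x\|$ and $q<1$. **DP-SGD** is the case $q=0$.

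We measure performance by
$$\mathrm{Err}=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2,\qquad \mathrm{Err}_k=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|_{(k)}^2 .$$
For $k$-concentrated losses, these differ by a factor of at most two.

## 4 Convergence Limits for DP-MicroAdam

All proofs are in Appendix A. We first show that the error buffer returns the noise of all $d$ coordinates to the model.

**Theorem 1.** *Fix $\beta_1,\beta_2\in(0,1)$ and $m\ge1$. There are $c,d_0>0$, depending only on these parameters, with the following property. Let $d\ge d_0$, $k\le d/8$, $T\ge4(d/k)^2$ and $0<\epsilon_s\le\sigma$. Then some convex $k$-concentrated $f$ satisfies Assumption 1 with exact gradients and $G^2=2L\Delta$, and for every $\eta>0$, unquantized DP-MicroAdam has*
$$\mathrm{Err}_k\ \ge\ c\min\Big\{L\Delta,\ \frac{d\sigma^2}{T}\Big\}.$$
*The same bound holds for DP-SGD.*

Selection without feedback avoids this term, as a standard greedy argument shows. Define
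$$K=\sqrt{\frac{L\Delta T}{\kappa\sigma^2}},\qquad\text{so that}\qquad \frac{L\Delta}{K}=\sqrt{\frac{L\Delta\kappa\sigma^2}{T}} .$$

**Proposition 2.** *Let Assumption 1 hold with exact gradients, and let $1\le K\le T$. Repeat the following $\lfloor K\rfloor$ times: average $\lfloor T/K\rfloor$ answers at the current point to get $\bar y$, then move by $-T_k(\bar y)/L$. A uniformly chosen one of the $\lfloor K\rfloor$ queried points satisfies $\mathbb E\|\nabla f(\hat\theta)\|_{(k)}^2\le136\,L\Delta/K$.*

For example, if $d\sigma^2/T=L\Delta$ in Theorem 1, DP-MicroAdam has error $\Omega(L\Delta)$, while this method has error $\mathcal O(L\Delta\sqrt{\kappa/d})$. Over all smooth losses, Proposition 2 cannot be improved in high dimension.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $1\le k\le d$ and $K\ge1$, and suppose that $k\ge CK^2\ln(2d)$ or $d\ge(2K)^C$. For every post-processing optimizer, some $f$ satisfies Assumption 1 with exact gradients and $G^2=L\Delta(1+\frac d{kK})$, and*
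$$\mathbb E\|\nabla f(\hat\theta)\|_{(k)}^2\ \ge\ c\sqrt{\frac{L\Delta\kappa\sigma^2}{T}} .$$

Taking $\hat\theta$ to be a random iterate bounds $\mathrm{Err}_k$. The case $k=d$ shows that, without further assumptions, the privacy term in the guarantee of [10] cannot go below $\sqrt{L\Delta d\sigma^2/T}$.

The next result shows that no selection is needed to reach this barrier at leading order.

**Theorem 4.** *Let Assumption 1 hold, let $0<\eta\le1/L$, and set*
$$\mathrm{Rem}=\frac{16\eta^2L^2(G^2+d\sigma^2)}{(1-q)^2}+\frac{2d\sigma^2\ell}{T},\qquad \ell=1+\ln\Big(\sqrt T+\frac{3TG}{\sigma\sqrt d}\Big).$$
*Then EF-SGD, and in particular DP-SGD, satisfies the following.*

*(a) For every $1\le k\le d$,*
$$\mathrm{Err}_k\le\frac{4\Delta}{\eta T}+\eta L\,(6\kappa\sigma^2+16\sigma_g^2)+\mathrm{Rem}.$$

*(b) If $f$ is $k$-concentrated,*
$$\tfrac14\,\mathrm{Err}\le\frac{4\Delta}{\eta T}+16\eta L\,(k\sigma^2+\sigma_g^2)+\mathrm{Rem}.$$

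For $\eta\propto1/\sqrt T$ and all other parameters fixed, $\mathrm{Rem}=\mathcal O(\ln T/T)$. The compressor enters only through this remainder. Part (b) also avoids the factor $\ln(ed/k)$ that Proposition 2 pays to locate the large coordinates.

## 5 Comparison with DP-SGD

Let $\mathcal F_k$ be the class of $k$-concentrated losses that satisfy Assumption 1 with exact gradients and $G^2=2L\Delta$. Put $K_0=\sqrt{L\Delta T/(k\sigma^2)}$.

**Corollary 5.** *Take $\beta_1,\beta_2,m,\epsilon_s,d_0$ as in Theorem 1 and $C$ as in Theorem 3. Suppose that*
$$d\ge d_0,\qquad 8\le d/k\le K_0^2,\qquad k\ge CK_0^2\ln(2k),\qquad T\ge4(K_0+d/k)^2 .$$
*Then the worst case of $\mathrm{Err}$ over $\mathcal F_k$ obeys the following bounds.*

| Optimizer | Worst-case error |
|---|---|
| Any post-processing optimizer | $\Omega\big(\sqrt{L\Delta k\sigma^2/T}\big)$ |
| Unquantized DP-MicroAdam or DP-SGD, any $\eta$ | $\Omega\big(\sqrt{L\Delta k\sigma^2/T}+d\sigma^2/T\big)$ |
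| DP-SGD with $\eta=K_0/(LT)$ | $\mathcal O\big(\sqrt{L\Delta k\sigma^2/T}+d\sigma^2\ln T/T\big)$ |

*Only the constant in the second row depends on $\beta_1,\beta_2,m$. If also $K_0\ge(d/k)\ln T$, then DP-SGD is optimal among all post-processing optimizers up to an absolute constant.*

**In terms of the privacy budget.** With full batches of $n$ examples and sensitivity $G/n$, the choice $\sigma^2=G^2T/(2\rho n^2)$ gives $\rho$-zero-concentrated differential privacy [5]. The second row then reads
$$L\Delta\Big(\frac{\sqrt k}{n\sqrt\rho}+\frac{d}{\rho n^2}\Big),$$
and the condition $k\ge CK_0^2\ln(2k)$ becomes $k\gtrsim n\sqrt{\rho\ln(2k)}$. Methods that privatize gradient differences, such as [3], lie outside our model.

## 6 Conclusion

In the regime of Corollary 5, concentrated gradients allow $k$ to replace $d$ in the $1/\sqrt T$ term, and no post-processing can go further. DP-SGD obtains this gain by itself. Selection can still help by removing the term $d\sigma^2/T$, but unquantized DP-MicroAdam does not remove it.

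These are worst-case statements up to constants, and they are compatible with the accuracy gains reported in [10]. We leave open whether Theorem 1 extends to the 4-bit buffer, and whether Theorem 4 extends to Adam normalization.

# Appendix

## A Theoretical Results

Auxiliary notation and numbered constants are local to each subsection. Both lower bounds use the following fact.

**Lemma 1.** *Let $P,Q$ be laws of a stream whose entries are conditionally Gaussian with covariance $\sigma^2I$. Suppose the conditional means, as functions of the history, agree except at $b$ fixed steps, where they differ by at most $\mu$ in norm. Then $P(A)^2\le Q(A)\,e^{b\mu^2/\sigma^2}$ for every event $A$.*

*Proof.* Under $Q$, each of the $b$ nontrivial factors of $dP/dQ$ has conditional second moment at most $e^{\mu^2/\sigma^2}$. Apply Cauchy–Schwarz. ∎

### A.1 Proof of Theorem 1

The example makes the $k$ signal coordinates chase a target that recedes as the other coordinates spread out.

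**The loss.** Let $\mu^2=c_0\min\{L\Delta,d\sigma^2/T\}$, with $c_0\le1/18$ fixed below, and let $r=10\mu/L$. Define
$$x(\theta)=\frac1{\sqrt k}\sum_{i\le k}\theta_i,\qquad H(\theta)=\frac1d\sum_{i\le d}\sqrt{r^2+d\theta_i^2},\qquad f=\phi(H-2x),$$
where $\phi(0)=0$ and $\phi'(u)=\mu\min\{1,u_+/r\}$.

The function $f$ is convex and nonnegative, and $f(0)=5\mu^2/L\le\Delta$. Since $|\partial_iH|\le1/\sqrt d$ and $0\preceq\nabla^2H\preceq I/r$, its smoothness constant is at most $9\mu/r+\mu/r=L$. Moreover,
$$\|\nabla f\|\le3\mu\le\sqrt{2L\Delta},\qquad|\partial_if|\le3\mu/\sqrt k .$$
The first $k$ entries of $\nabla(H-2x)$ have joint norm at least $1$, and the others have joint norm at most $1$. Hence $f$ is $k$-concentrated. Finally, $H\ge\max\{r,\|\theta\|_1/\sqrt d\}$ gives
$$|x(\theta)|\le\frac{\|\theta\|_1}{4\sqrt d}\quad\Longrightarrow\quad H-2x\ge\frac r2\quad\Longrightarrow\quad\|\nabla f(\theta)\|_{(k)}\ge\frac\mu2. \tag{1}$$

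Fix $T/2\le t<T$. It suffices to show that $\theta_{t+1}$ satisfies the premise of (1) with probability at least $1/2$.

**Bounding the selection threshold.** Let $b=\lfloor d/(8k)\rfloor\ge d/(16k)$ and $\tau=\sigma\sqrt b/4$. The assumption on $T$ gives $t\ge128b^2$ and $3b\mu/\sqrt k\le\tau/2$. Over any $b$ steps, the true gradients therefore contribute at most $\tau/2$ to each coordinate.

Call a step *good* if all $k$ released entries have magnitude at least $\tau$. For $s\ge b$, condition on the first $s-b$ steps. The $d$ events
$$\Big|e_{s-b+1,i}+\sigma\sum_{j=s-b+1}^sZ_{j,i}\Big|\ge2\tau$$
are then independent, and each has probability at least $1-1/\sqrt{2\pi}>0.6$. By Hoeffding's inequality, at least $d/2$ of them occur, except with probability $e^{-d/50}$.

At most $d/8$ coordinates are selected during these $b$ steps. So at least $3d/8\ge k$ coordinates have $|a_{s,i}|\ge\tau$, and step $s$ is good. If $B$ counts the steps up to $t$ that are not good, then for large $d$,
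$$\|B\|_{L^2}\le b+te^{-d/100}\le t/(64b).$$

**Bounding the selection counts.** Let $N_i$ count the good steps up to $t$ at which coordinate $i$ is selected. Cut $\{1,\dots,t\}$ into at most $2t/b$ blocks of length at most $b$.

Consider the selections of $i$ in one block, other than the first. Each releases the sum of its inputs over an interval inside the block, and these intervals are disjoint. For a good selection, the interval satisfies $|\sum_jZ_{j,i}|\ge\sqrt b/8$.

Embed the partial sums in a Brownian motion and rescale time to $[0,1]$. The number of such intervals is at most the number of successive times the oscillation reaches $1/8$, restarting after each. The gaps between these times are i.i.d. and exceed $1$ with positive probability, so this number has a geometric tail. Minkowski's inequality gives $\|N_i\|_{L^2}\le C_1t/b$ for an absolute constant $C_1$.

By Markov's inequality, the following event $A$ has probability at least $3/4$:
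$$B\le\frac t{2b},\qquad\sum_{i\le k}N_i\le\frac{16C_1kt}{b},\qquad\sum_{i\le d}N_i^2\le\frac{16C_1^2dt^2}{b^2}.$$
On $A$, we have $\sum_iN_i=k(t-B)\ge dt/(32b)$. By Cauchy–Schwarz, at least $c_1d$ coordinates then have $N_i\ge t/(64b)$, for an absolute $c_1>0$.

**Bounding the Adam weights.** Unrolling the updates gives
$$\theta_{t+1,i}=-\eta\sum_{s\le t}w_{s,i}\operatorname{sign}(\tilde g_{s,i}),\qquad w_{s,i}=\sum_{j=s}^{\min\{t,s+m-1\}}\frac{1-\beta_1}{1-\beta_1^j}\,\frac{\beta_1^{j-s}|\tilde g_{s,i}|}{\epsilon_s+\sqrt{\hat v_{j,i}}} .$$
The weights depend only on the released magnitudes. They satisfy $w_{s,i}\le m/\sqrt{(1-\beta_2)\beta_2^m}$.

Suppose $i$ is selected at a good step $j\le t$, and let $s$ maximize $|\tilde g_{s,i}|$ in the window ending at $j$. Then $|\tilde g_{s,i}|\ge\tau\ge\epsilon_s/4$ and $\hat v_{j,i}\le\tilde g_{s,i}^2$. Hence $w_{s,i}\ge(1-\beta_1)\beta_1^m/5$. Each $s$ arises from at most $m$ values of $j$, so $V_i=\sum_sw_{s,i}^2$ obeys
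$$c_2N_i\le V_i\le C_2(N_i+B). \tag{2}$$
Here and below, constants may depend on $\beta_1,\beta_2,m$.

**Comparing with pure noise.** Let $P$ be the law of the stream $(y_s)$, and let $Q$ be the law of $(\sigma Z_s)$. Ties have probability zero under both.

Fix the pattern of selections, and a selection of $i$ at step $s$. Negate the inputs to coordinate $i$ after its previous selection, up to and including step $s$. This preserves $Q$, the pattern and all magnitudes, and it flips exactly one released sign. So under $Q$, given the released magnitudes, the released signs are independent and uniform. The event $A$ is determined by those magnitudes.

Condition on magnitudes in $A$. The coordinates of $\theta_{t+1}$ are independent Rademacher sums. By the Paley–Zygmund inequality, $|\theta_{t+1,i}|\ge\eta\sqrt{V_i}/2$ with probability at least $3/16$. Then (2) and Hoeffding's inequality give
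$$\|\theta_{t+1}\|_1\ge c_3\eta d\sqrt{t/b}$$
except with probability exponentially small in $d$.

Also by (2), $x(\theta_{t+1})$ is a Rademacher sum of variance at most $C_3\eta^2t/b$. So $|x(\theta_{t+1})|\le\frac{c_3}4\eta\sqrt{dt/b}$, again except with exponentially small probability.

Let $F$ be the event that $A$ holds and the premise of (1) fails. We have shown that $Q(F)\le3e^{-c_4d}$, where $c_4>0$ does not depend on $c_0$. Lemma 1 gives
$$P(F)^2\le3e^{-c_4d+9T\mu^2/\sigma^2}\le3e^{-(c_4-9c_0)d}.$$
Choose $c_0\le c_4/18$ and $d_0$ large. Then $P(F)\le1/4$, so the premise of (1) holds with probability at least $1/2$.

For DP-SGD, $\theta_{t+1}$ is an isotropic Gaussian under $Q$. The premise of (1) then fails with $Q$-probability exponentially small in $d$, and the same use of Lemma 1 applies. ∎

### A.2 Proof of Proposition 2

At a queried point $\theta$, write $\bar y=\nabla f(\theta)+\xi$, $v=T_k\bar y$ and $\theta^+=\theta-v/L$. Smoothness and $\langle\xi,v\rangle\le\|\xi\|_{(k)}^2+\|v\|^2/4$ give
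$$\|v\|^2\le4L\big(f(\theta)-f(\theta^+)\big)+4\|\xi\|_{(k)}^2 .$$
Therefore
$$\|\nabla f(\theta)\|_{(k)}^2\le8L\big(f(\theta)-f(\theta^+)\big)+10\|\xi\|_{(k)}^2 .$$
For a standard Gaussian $Z$, Jensen's inequality gives $\mathbb E\|Z\|_{(k)}^2\le4\ln\big(\binom dk2^{k/2}\big)\le6\kappa$. Averaging over the rounds yields the bound $16L\Delta/K+120\kappa\sigma^2K/T=136L\Delta/K$. ∎

### A.3 Proof of Theorem 3

We hide $N=\lceil5K\rceil$ sparse directions. Each becomes visible only after the previous one has been learned in the top-$k$ norm.

Take $k$ disjoint groups of $s=\lfloor d/k\rfloor$ coordinates. Draw $u$ by placing $\pm1/\sqrt k$ at one position of each group, with independent uniform signs and positions. Note that $|\langle u,g\rangle|\le\|g\|_{(k)}$ for every $g$.

**Lemma 2.** *For fixed $x\ne0$, $y$ and $t>0$,*
$$\Pr(|\langle u,x\rangle|\ge t)\le\min\Big\{2e^{-kt^2/(2\|x\|^2)},\frac{2\|x\|^2}{dt^2}\Big\},\qquad\Pr\big(\|y-u\|_{(k)}\le\tfrac18\big)\le e^{-\kappa/6}.$$

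*Proof.* The first bound follows from Hoeffding's inequality given the positions, and from Chebyshev's inequality.

Two outcomes within $1/8$ of $y$ differ in at most $k/16$ groups. The second probability is therefore at most
$$(16e)^{k/16}(2s)^{-15k/16}\le(2s)^{-k/2}.$$
Finally, $ed/k\le(2s)^3$. ∎

Let $u_1,\dots,u_N$ be independent copies of $u$, and write $z_i=\langle u_i,x\rangle$. Let $\delta\le1/100$ be an absolute constant, fixed below, and put $\gamma=\delta/2$. Call a list of directions *incoherent* if its pairwise inner products are at most $\delta/N$ in magnitude. Its Gram matrix then has norm at most $1+\delta$.

**Cutoffs.** Let $D_r(x)$ be the Euclidean distance from $x$ to the cube $[-r/\sqrt k,r/\sqrt k]^d$. Then
$$\|x\|_{(k)}\le r+D_r(x),\qquad\qquad\|x\|_{(k)}\le r\ \Longrightarrow\ D_r(x)\le r. \tag{3}$$
The implication holds because only the top $k$ entries can then exceed $r/\sqrt k$.

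Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. The gradient of $D_r^2$ is $2$-Lipschitz and has norm $2D_r$. So the gradient of $\chi(D_r^2/R^2)$ has norm $\mathcal O(1/R)$ and Lipschitz constant $\mathcal O(1/R^2)$. Define
$$\Gamma=\chi\big(24^2D_{1/24}^2\big),\qquad\Lambda=\chi\big(D_\gamma^2/R^2\big),$$
with $R\ge1$ fixed below. By (3), $\Gamma(g)=1$ if $\|g\|_{(k)}\le1/24$, and $\Gamma(g)=0$ if $\|g\|_{(k)}\ge1/8$.

**The chain.** Set
$$\phi_0(z)=\min\{1,2z_+\},\qquad\phi(z)=\frac1\delta\int_\delta^{2\delta}\phi_0(z-v)\,dv,\qquad\psi(z)=\int_0^z\phi .$$
Then $\phi=0$ on $(-\infty,\delta]$, $\phi=1$ on $[3/4,\infty)$, and $|\phi-\phi_0|\le4\delta$. Also $0\le\phi'\le2$, and $\phi'$ is $(4/\delta)$-Lipschitz. Define
$$B_j(x)=x-\sum_{i\le j}\phi(z_i)u_i .$$

Assume that $u_1,\dots,u_j$ are incoherent. The Jacobian of $B_j$ has norm at most $2$ and is $\mathcal O(1/\delta)$-Lipschitz. For $l\le j$,
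$$\big|\langle u_l,B_j(x)\rangle-(z_l-\phi_0(z_l))\big|\le5\delta. \tag{4}$$
Since $|z-\phi_0(z)|=\operatorname{dist}(z,\{0,1\})$, we obtain
$$\|B_j(x)\|_{(k)}\le\tfrac18\ \Longrightarrow\ \operatorname{dist}(z_l,\{0,1\})<\tfrac14\ \text{ for all }l\le j. \tag{5}$$

Let $\iota$ be the least $l\le j$ with $z_l<1/2$. Set $h_j(x)=\Gamma(B_j(x))\,z_\iota$, and set $h_j(x)=0$ if there is no such $l$.

By (5), near any point either $h_j$ vanishes, or $\iota$ is constant and $|z_\iota|<1/4$. Hence $|h_j|\le1/4$ and $\nabla h_j$ is $\mathcal O(1/\delta)$-Lipschitz. Also $\|\nabla h_j\|\le C_1$, for an absolute $C_1\ge1$ that does not depend on $\delta$.

Fix $a=1/(48C_1)$ and $\delta=a/10$. Let $H$ be the radial Huber function, with $H(0)=0$ and with $\nabla H$ the projection onto the ball of radius $R'=2R+\sqrt{d/k}$. Define
$$\Psi_j=\sum_{i\le j}\psi(z_i)+ah_j,\qquad F_j=H-\Lambda\Psi_j,\qquad F_0=H .$$
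If $u_1,\dots,u_j$ are not incoherent, set $F_j=F_{j-1}$ instead.

**Lemma 3.** *There are absolute constants $C_2,C_3\ge1$ such that, with $R=(C_2+1)\sqrt N$, each $F_j$ is $C_3$-smooth and*
$$\|\nabla F_j-\nabla H\|\le C_2\sqrt N,\qquad\|\nabla F_j-\nabla F_{j-1}\|\le C_3,$$
$$\|\nabla F_j\|\le C_3\sqrt{N+d/k},\qquad F_j(0)-\inf F_j\le C_3N .$$

*Proof.* We may assume incoherence. Write $x=x_0+x_1$, where $x_0$ is the projection of $x$ onto the cube defining $D_\gamma$. Since $|\langle u_i,x_0\rangle|\le\gamma$, we have $0\le\psi(z_i)\le|\langle u_i,x_1\rangle|$. Thus
$$\psi(z_j)\le D_\gamma(x),\qquad|\Psi_j|\le\sqrt{2N}\,D_\gamma(x)+1,\qquad\|\nabla\Psi_j\|\le\sqrt{2N}+1,$$
and $\nabla\Psi_j$ is $\mathcal O(1)$-Lipschitz.

On the support of $\Lambda$, we have $D_\gamma\le2R$. The product rule gives the first two bounds for every $R\ge1$. With the stated $R$, it also gives smoothness and the third bound.

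Finally, $F_j(0)=0$. On the support of $\Lambda$, we have $\|x\|<R'$, so
$$F_j(x)\ge\tfrac12\|x\|^2-\sqrt{2N}\|x\|-1\ge-N-1 .$$
Elsewhere $F_j=H\ge0$. ∎

For $1\le j<N$, call $x$ *$j$-safe* if $D_\gamma(x)\ge2R$, or if
$$z_i<\delta\ \text{ for all }i>j\qquad\text{and}\qquad\|B_{j-1}(x)-u_j\|_{(k)}>\tfrac18. \tag{6}$$

**Lemma 4.** *If $u_1,\dots,u_N$ are incoherent and $x$ is $j$-safe, then $\nabla F_N(x)=\nabla F_j(x)$ and $\|\nabla F_N(x)\|_{(k)}\ge\gamma$.*

*Proof.* If $D_\gamma(x)\ge2R$, both gradients equal $\nabla H(x)$. Otherwise (6) holds on a neighborhood of $x$. There $B_N=B_j$, and $\psi(z_i)=0$ for $i>j$.

On this neighborhood, $h_N$ and $h_j$ can differ only where $\Gamma(B_j)\ne0$ and $z_j\ge1/2$. By (5), this forces $\phi(z_j)=1$, so $B_j=B_{j-1}-u_j$. Then (6) gives $\Gamma(B_j)=0$, a contradiction. This proves the first claim.

For the second claim, there are four cases.

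- If $\|x\|\ge R'$, then $\|\nabla F_N\|=R'$. Hence $\|\nabla F_N\|_{(k)}\ge\sqrt{k/d}\,R'\ge1$.
- If $\|x\|<R'$ and $D_\gamma(x)\ge R$, then $D_\gamma(\nabla F_N)\ge R-C_2\sqrt N>\gamma$. Apply (3).
- If $D_\gamma(x)<R$ and $\|B_N\|_{(k)}\ge1/24$, then $\nabla F_N=B_N-a\nabla h_N$ has top-$k$ norm at least $1/48$.
- If $D_\gamma(x)<R$ and $\|B_N\|_{(k)}<1/24$, then $\iota$ exists because $z_N<\delta$, and $\nabla F_N=B_N-au_\iota$. Since $z_\iota-\phi_0(z_\iota)\le0$, (4) gives $\langle u_\iota,\nabla F_N\rangle\le5\delta-a=-5\delta$. ∎

We can now prove the theorem.

**Rescaling.** Let $\lambda^2=\Delta/(LN)$ and $f(\theta)=(L\lambda^2/C_3)F_N(\theta/\lambda)$. By Lemma 3, $f$ has the required smoothness, gap and gradient bound. Gradients are scaled by $\mu$, where $\mu^2=L\Delta/(C_3^2N)$. We may therefore work with $F_N$ and the noise level $\bar\sigma=\sigma/\mu$, for which
$$T/\bar\sigma^2=\kappa K^2/(C_3^2N)\le\kappa N .$$

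**The ideal run.** Treat the output as query $T+1$. Split the queries into epochs of length $b=\lfloor\kappa\bar\sigma^2/(12C_3^2)\rfloor+1$. There are at most $12K^2/N+1<N$ epochs. In the *ideal run*, queries in epoch $j$ are answered using $F_j$.

Fix a query $x$ in epoch $j$ of the ideal run. It is independent of each $u_i$ with $i>j$. If $D_\gamma(x)<2R$, then $z_i\ge\delta$ requires $\langle u_i,x_1\rangle\ge\gamma$ with $\|x_1\|<2R$. Lemma 2 bounds this probability.

For the second condition in (6), compare with a run that answers epoch $j$ using $F_{j-1}$. In that run, $B_{j-1}(x)$ is independent of $u_j$, so the condition fails with probability at most $e^{-\kappa/6}$. At most $b-1$ earlier answers are affected, and their means change by at most $C_3$. Apply Lemma 1 given the directions, and then Jensen's inequality. In the ideal run, the condition fails with probability at most $e^{-\kappa/24}$.

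Each query is thus unsafe for its epoch with probability at most
$$p=N\min\{2e^{-c_4k/N},\,C_4N/d\}+e^{-\kappa/24},$$
for absolute constants $c_4,C_4$. By Lemma 2, incoherence fails with probability at most
$$p_0=N^2\min\big\{2e^{-k\delta^2/(2N^2)},\,2N^2/(\delta^2d)\big\}.$$

**The real run.** Fix incoherent directions. By Lemmas 3 and 4, the ideal and real answers have the same mean at safe queries, and means within $2C_2\sqrt N$ elsewhere. By the chain rule,
$$\mathbb E\big[\mathbf 1_{\text{incoherent}}\,\mathrm{KL}(\text{ideal}\,\|\,\text{real})\big]\le\frac{2C_2^2NTp}{\bar\sigma^2}\le2C_2^2N^2\kappa p .$$
By Pinsker's inequality, the directions are incoherent and the real output is safe with probability at least
$$1-p_0-p-C_2N\sqrt{\kappa p}.$$

This is at least $1/2$ when $C$ is large. If $k\ge CK^2\ln(2d)$, the exponential bounds make $p$ and $p_0$ arbitrarily high powers of $1/(2d)$, while $N,\kappa\le d$. Otherwise $d\ge(2K)^C$ and $\ln(ed)\le\kappa\le CK^2\ln^2(ed)$. In that case both $N^4\kappa/d$ and $N^2\kappa e^{-\kappa/24}\le48N^2d^{-1/48}$ are small.

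By Lemma 4, some fixed choice of directions has
$$\mathbb E\|\nabla f(\hat\theta)\|_{(k)}^2\ge\gamma^2\mu^2/2\ge cL\Delta/K. \qquad∎$$

### A.4 Proof of Theorem 4

Put $\Theta=\eta\sigma^2/2$. For a random vector $X$ with density $p$, define its free energy and relative Fisher information by
$$\Phi(X)=\mathbb E\big[f(X)+\Theta\ln p(X)\big],\qquad I(X)=\mathbb E\|\nabla f(X)+\Theta\nabla\ln p(X)\|^2 .$$

Call $X$ *regular* if it is the sum of a vector with sub-Gaussian norm and an independent nondegenerate isotropic Gaussian. Its density is then smooth and positive. The density and its derivatives have Gaussian decay, $|\ln p|$ grows at most quadratically, and $I(X)<\infty$. These facts justify the integrations by parts below.

**Lemma 5.** *Every regular $X$ satisfies*
$$\mathbb E\|\nabla f(X)\|_{(k)}^2\le I(X)+3\eta L\kappa\sigma^2 .$$
*If $f$ is $k$-concentrated, then also*
$$\tfrac14\mathbb E\|\nabla f(X)\|^2\le I(X)+8\eta Lk\sigma^2 .$$

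*Proof.* Let $S$ be a locally Lipschitz vector field such that $S$ and its derivative grow at most polynomially. Use $\|v\|^2\ge2\langle v,S\rangle-\|S\|^2$ and integrate by parts:
$$I(X)\ge\mathbb E\big[2\langle\nabla f,S\rangle-\|S\|^2-2\Theta\operatorname{div}S\big]. \tag{7}$$
Write $g=\nabla f(x)$.

*First claim.* For $|A|=k$, let $\Pi_A$ be the coordinate projection onto $A$. Take probability weights $\pi_A\propto\exp\big(\|\Pi_Ag\|^2/(4\Theta L)\big)$, and set
$$S=\sum_A\pi_A\Pi_Ag,\qquad M=\langle g,S\rangle=\sum_A\pi_A\|\Pi_Ag\|^2 .$$
The Jacobian of $S$ with respect to $g$ is
$$\sum_A\pi_A\Pi_A+\frac{\operatorname{Cov}_\pi(\Pi_Ag)}{2\Theta L}.$$
It is positive semidefinite, with trace $k+(M-\|S\|^2)/(2\Theta L)$. Since $\|\nabla^2f\|\le L$ almost everywhere, $\operatorname{div}S$ is at most $L$ times this trace. The integrand in (7) is therefore at least $M-2\Theta Lk$.

The entropy of $\pi$ is at most $\ln\binom dk\le\kappa$, so $M\ge\|g\|_{(k)}^2-4\Theta L\kappa$. The claim follows from $k\le\kappa$.

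*Second claim.* Let $\lambda$ be the $4k$-th largest magnitude in $g$, with $\lambda=0$ if $4k>d$. Set $S_i=\operatorname{sign}(g_i)(|g_i|-\lambda)_+$. Then
$$2\langle g,S\rangle-\|S\|^2=\sum_i(g_i^2-\lambda^2)_+\ge\|g\|_{(k)}^2-k\lambda^2\ge\tfrac14\|g\|^2 .$$
Each $S_i$ is a $2L$-Lipschitz function of $x$, so its gradient vanishes almost everywhere on $\{S_i=0\}$. At most $4k$ of the $S_i$ are nonzero at any point. Hence $\operatorname{div}S\le8kL$ almost everywhere, and (7) gives the claim. ∎

**Lemma 6.** *Let $x$ be regular, let $w$ be a bounded random vector, and let $Z\sim\mathcal N(0,I)$ be independent of $(x,w)$. Then $X_s=x-s\eta w-\sqrt s\,\eta\sigma Z$ satisfies*
$$\int_0^1I(X_s)\,ds\le\frac2\eta\big(\Phi(x)-\Phi(X_1)\big)+\int_0^1\mathbb E\|w-\nabla f(X_s)\|^2ds .$$

*Proof.* The density $p_s$ of $X_s$ is a Gaussian mixture. Differentiating it gives
$$\partial_sp_s=\eta\operatorname{div}\big(p_s\,\mathbb E[w\mid X_s=\cdot\,]+\Theta\nabla p_s\big).$$
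The decay bounds above are uniform on compact subsets of $(0,1]$, so we may differentiate $\Phi(X_s)$ under the integral. With $v=(\nabla f+\Theta\nabla\ln p_s)(X_s)$,
$$\frac d{ds}\Phi(X_s)=-\eta\,\mathbb E\langle v,\,v+w-\nabla f(X_s)\rangle\le-\frac\eta2I(X_s)+\frac\eta2\mathbb E\|w-\nabla f(X_s)\|^2 .$$

It remains to show that $\limsup_{s\to0}\Phi(X_s)\le\Phi(x)$. Let $r_s$ be the density of $x-\sqrt s\,\eta\sigma Z$. Then
$$\mathbb E\ln p_s(X_s)=\mathrm{KL}(p_s\|r_s)+\mathbb E\ln r_s(X_s).$$
The divergence is at most $s\,\mathbb E\|w\|^2/(2\sigma^2)$. The densities $r_s$ are uniformly bounded and converge uniformly to the density of $x$, so the reverse Fatou lemma handles the second term. Finally, $\mathbb Ef(X_s)\to\mathbb Ef(x)$. ∎

We now prove the theorem.

**Virtual iterates.** We filter the sampling noise so that it acts as a small drift. Let $\xi_t=g_t-\nabla f(\theta_t)$, and define
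$$u_1=0,\qquad u_{t+1}=(1-\eta L)u_t-\eta\xi_t,\qquad x_t=\theta_t-\eta e_t-u_t .$$
Substituting the updates gives
$$x_{t+1}=x_t-\eta w_t-\eta\sigma Z_t,\qquad w_t=\nabla f(\theta_t)-Lu_t .$$
By induction, $\|u_t\|\le2G/L$. Hence $\|w_t\|\le3G$, and $x_t$ is regular for $t\ge2$.

The $\xi_t$ are martingale differences, so $\mathbb E\|u_t\|^2\le\eta\sigma_g^2/L$. With $W^2=G^2+d\sigma^2$, contractivity gives $\|e_t\|_{L^2}\le qW/(1-q)$.

**Bounding the interpolation error.** Let $X_{t,s}=x_t-s\eta w_t-\sqrt s\,\eta\sigma Z_t$. Then
$$\theta_t-X_{t,s}=(1-s\eta L)u_t+\eta e_t+\eta\big(s\nabla f(\theta_t)+\sqrt s\,\sigma Z_t\big).$$
Its $L^2$ norm is at most $\sqrt{\eta\sigma_g^2/L}+\eta W/(1-q)$. With $\mathcal E=\eta L\sigma_g^2+\eta^2L^2W^2/(1-q)^2$, smoothness gives
$$\mathbb E\|\nabla f(\theta_t)-\nabla f(X_{t,s})\|^2\le2\mathcal E,\qquad\mathbb E\|w_t-\nabla f(X_{t,s})\|^2\le6\mathcal E .$$

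Let $(\nu,D)=(\|\cdot\|_{(k)},3\kappa)$ for part (a), and $(\nu,D)=(\frac12\|\cdot\|,8k)$ for part (b). In both cases $\nu$ is a norm bounded by $\|\cdot\|$. For $t\ge2$, Lemmas 5 and 6 give
$$\begin{aligned}\mathbb E\,\nu(\nabla f(\theta_t))^2&\le2\int_0^1\mathbb E\,\nu(\nabla f(X_{t,s}))^2ds+4\mathcal E\\&\le\frac4\eta\big(\Phi(x_t)-\Phi(x_{t+1})\big)+2\eta LD\sigma^2+16\mathcal E .\end{aligned} \tag{8}$$

**Bounding the free energy.** The vector $x_2$ is Gaussian, with mean $-\eta\nabla f(0)$ and covariance $\eta^2\sigma^2I$. Since $\eta L\le1$,
$$\mathbb Ef(x_2)\le f(0)-\tfrac\eta2\|\nabla f(0)\|^2+\Theta d .$$
Moreover, $\|x_{T+1}\|_{L^2}\le\eta(3TG+\sigma\sqrt{dT})$. An isotropic Gaussian maximizes entropy at a given second moment, so the entropy of $x_{T+1}$ exceeds that of $x_2$ by at most $d(\ell-1)$. Therefore
$$\frac4\eta\big(\Phi(x_2)-\Phi(x_{T+1})\big)\le\frac{4\Delta}\eta-2\|\nabla f(0)\|^2+2d\sigma^2\ell .$$
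Sum (8) over $2\le t\le T$. The negative term absorbs the contribution of $t=1$. Dividing by $T$ gives both parts. ∎

### A.5 Proof of Corollary 5

**First row.** Apply Theorem 3 in dimension $k$, where $\kappa=k$ and $K=K_0\ge1$. Extend the loss to $\mathbb R^d$ by ignoring the other coordinates. An optimizer can simulate their noise by itself, so the lower bound carries over. The extended loss lies in $\mathcal F_k$.

**Second row.** We have $d\sigma^2/T=L\Delta\,d/(kK_0^2)\le L\Delta$. So Theorem 1 gives the term $d\sigma^2/T$. Combine it with the first row.

**Third row.** Here $\eta L=K_0/T\le1$. Also $G^2\le d\sigma^2$, so $\ell\le1+\ln(4T)$. The first two terms in Theorem 4(b) sum to $20L\Delta/K_0$. The first term of $\mathrm{Rem}$ is at most $32L\Delta\,d/(kT)\le2L\Delta/K_0$.

Finally, $K_0\ge(d/k)\ln T$ implies $d\sigma^2\ln T/T\le L\Delta/K_0$. The first and third rows then agree up to an absolute constant. ∎
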